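# Bayesian Hierarchical Variable Selection by Random Minimum Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give polynomial-time guarantees for posterior inclusion probabilities and for the median model under arbitrary hierarchical and grouping constraints. We assume that the posterior on models is log-supermodular. This holds for conjugate regression with a Bernoulli prior restricted to the admissible models, under orthogonal and certain correlated designs.

The main result is a comparison theorem. Add independent Gumbel variables with mean 2 to the log-odds of the $p$ variables and maximize. The resulting random model stochastically dominates the posterior, and subtracting the same variables gives a model dominated by it. It follows that maximization under logistic noise is stochastically bracketed, up to probability $\varepsilon$, by the posteriors whose prior odds are divided and multiplied by $4.15\{1+\log(p/\varepsilon)\}$. Hence $O(\log p)$ maximizations find the median model whenever it is unchanged by a factor of order $\log p$ in the prior odds. For orthogonal designs with known variance, each maximization is one minimum cut.

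The latent-indicator prior of Farcomeni (2010) is covered at the price of an explicit extra factor. For that prior in general, and for anti-hierarchical constraints, the guarantee on the median model is impossible unless NP = RP.

Keywords: Constraints, FKG inequality, median model, perturb-and-MAP, stochastic domination, variable selection

## 1 Introduction

Suppose a response $Y$ is to be explained by some of $p$ candidate terms, and that not every subset of terms is acceptable. An interaction may require its main effects (a *hierarchical* constraint). The dummies of a factor may have to enter together (a *grouping* constraint). Two terms may exclude each other (an *anti-hierarchical* constraint). Farcomeni (2010) builds all three into the stochastic search of George and McCulloch (1993), with a prior related to that of Chipman (1996). His model choice starts from the median model of Barbieri and Berger (2004), which collects the variables with posterior inclusion probability above $1/2$.

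This strategy presumes that the inclusion probabilities can be computed, and constraints put that in doubt. With an orthogonal design and known variance, the unconstrained posterior is a product measure. With hierarchical constraints it is a weighted distribution on the order ideals of a partial order. Approximately counting such ideals is equivalent to approximately counting independent sets in bipartite graphs, the problem known as #BIS (Dyer *et al.*, 2004). Goldberg *et al.* (2021) gave a faster exponential algorithm for it. The best bound we know in the literature is $\exp\{O(p^{1/3}\log^{4/3}p)\}$, due to Liu and Yin (2026), who also treat general positive log-supermodular weights.

Maximizing the posterior is much easier, being a minimum cut problem (Picard, 1976). This suggests the perturb-and-MAP method of Papandreou and Yuille (2011): add independent noise to each log-odds, maximize, and treat the maximizer as a posterior draw. With logistic noise the method is exact for product measures, but not in general. The expected maximum bounds the log normalizing constant from above (Hazan and Jaakkola, 2012). For log-supermodular laws this bound improves on the variational bound of Djolonga and Krause (2015); see Shpakova and Bach (2016). Such bounds can be off by a multiple of $p$ on the log scale, so they say little about any single inclusion probability.

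The goal of this paper is to control the *law* of the perturbed maximizer, for every log-supermodular posterior. We prove three things.

- Two perturbed maximizers, with noise that does not depend on $p$, on the constraints or on the data, bracket the posterior in the stochastic order.
- The logistic maximizer is in turn bracketed, up to a small probability, by posteriors whose prior log-odds are shifted by $\log\log p+O(1)$. For prior odds $p^{-\vartheta}$, its error in any inclusion probability, averaged over $\vartheta\in[0,1]$, is $O(\log\log p/\log p)$.
- The median model can be found in polynomial time whenever it is insensitive to a shift of that size.

To our knowledge these are the first polynomial-time guarantees of this kind. They need no condition on the depth or degree of the hierarchy, or on signal strength. They do not give an exact sampler, and they do not settle #BIS. The main tool is a correlation inequality for the log-density of a log-supermodular law (Lemma 2).

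Section 2 describes the model and the sampler, and Section 3 states the results. Section 4 gives two examples, and Section 5 shows which extensions are impossible. Proofs are in the appendices.

## 2 The constrained posterior

### 2.1 Constraints and priors

We treat each group as a single variable, so that a model is a vector $\gamma\in\{0,1\}^p$. We identify $\gamma$ with the set of included variables and write $|\gamma|$ for its size. A hierarchical constraint reads $\gamma_j\le\gamma_i$, and we then call $i$ a parent of $j$. The set $\mathcal L$ of admissible models is closed under the coordinatewise maximum $\vee$ and minimum $\wedge$.

**Definition 1.** *A function $F$ on $\mathcal L$ is* **supermodular** *if*
$$F(\gamma\vee\gamma')+F(\gamma\wedge\gamma')\ge F(\gamma)+F(\gamma')\quad\text{for all }\gamma,\gamma'\in\mathcal L.$$
*A law proportional to $e^F$ is then* **log-supermodular**.

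**Definition 2.** *For two laws on $\mathcal L$ we write $\mu\preceq\mu'$ if $\mu(g)\le\mu'(g)$ for every increasing function $g$. We use the same symbol for random models.*

There are two natural ways to put the constraints in the prior. Fix $w_j\in(0,1)$. The *restricted* prior conditions independent Bernoulli($w_j$) indicators on $\mathcal L$:
$$\pi(\gamma)\propto\prod_j\Big(\frac{w_j}{1-w_j}\Big)^{\gamma_j},\qquad\gamma\in\mathcal L.\tag{1}$$
The *latent-indicator* prior of Farcomeni (2010), for an acyclic hierarchy, includes $j$ with probability $w_j$ once all its parents are in. Let $e_j(\gamma)$ indicate that all parents of $j$ are in $\gamma$. Then
$$\pi(\gamma)=\prod_j\Big(\frac{w_j}{1-w_j}\Big)^{\gamma_j}\prod_j(1-w_j)^{e_j(\gamma)},\qquad\gamma\in\mathcal L.\tag{2}$$

### 2.2 The model

The results of Section 3 use only the following assumption, for some $\lambda\ge0$.

**Condition S($\lambda$).** *On $\mathcal L$ we have $\pi(\gamma\mid Y)\propto\exp\{F(\gamma)+D(\gamma)\}$, where $F$ is supermodular and*
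$$|D(\gamma')-D(\gamma)|\le\lambda(|\gamma'|-|\gamma|)\quad\text{whenever }\gamma\le\gamma'.$$

Thus S(0) says that the posterior is log-supermodular.

For a concrete case, take the conjugate model of George and McCulloch (1997), with $Y\mid\beta,\sigma^2\sim N_n(X\beta,\sigma^2I)$. Given $\gamma$ and $\sigma^2$, the coefficients are independent centered normals. The coefficient of column $k$ has variance $\sigma^2\tau_{1k}^2$ if its variable is included and $\sigma^2\tau_{0k}^2$ otherwise, where $0\le\tau_{0k}<\tau_{1k}$. The variance $\sigma^2$ is known, or has an inverse gamma prior not depending on $\gamma$.

**Proposition 1.** *Suppose that, possibly after changing the signs of some columns, $X'X$ has nonpositive off-diagonal entries and $X'Y\ge0$. This is true for every $Y$ if the columns are orthogonal. Then S(0) holds under prior (1). Under prior (2), S($\lambda$) holds with*
$$\lambda=\max_i\sum_{j\in C(i)}\log\frac1{1-w_j},$$
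*where $C(i)$ is the set of children of $i$ that have at least two parents.*

*Proof.* See Appendix C. □

**Remark 1.** Under (2), with all two-way interactions of $q$ main effects, $\lambda$ is bounded if the interactions have $w_j=O(1/q)$. If they have $w_j=1/2$, then $\lambda$ is of order $q$ and our bounds are of little use. Section 5 shows that some such loss is unavoidable.

### 2.3 Sampling by perturbation

For $z\in\mathbb R^p$ let
$$\hat\gamma(z)=\arg\max_{\gamma\in\mathcal L}\{F(\gamma)+z\cdot\gamma\}.\tag{3}$$
Our perturbations have densities, so the maximizer is almost surely unique. A scalar added to a vector is added to each coordinate.

For an orthogonal design with known variance, the function $F$ of Proposition 1 is linear. Then (3) is one minimum cut in a network with $p+2$ nodes (Picard, 1976). In general (3) is a submodular minimization over a lattice, which takes polynomially many arithmetic operations and evaluations of $F$ (Schrijver, 2000).

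Recall that a standard Gumbel variable has distribution function $\exp(-e^{-x})$, and that its mean is Euler's constant $0.5772\ldots$. Put
$$\kappa=2-0.5772\ldots,\qquad e^\kappa<4.15.$$
We use two noise vectors, each with independent coordinates:

- $\zeta_j$ is a standard Gumbel variable plus $\kappa$, so that it has mean 2;
- $\Lambda_j$ is standard logistic, that is, a difference of two independent standard Gumbel variables.

### 2.4 Model choice

We propose the following strategy.

1. Draw $R$ independent copies of $\Lambda$.
2. Solve (3) for each of them.
3. Let $\hat M$ be the set of variables that appear in more than half of the solutions.

A parent appears at least as often as its child, so $\hat M$ is admissible.

To describe the accuracy of this strategy, define for $c\in\mathbb R$
$$\pi_c(\gamma)\propto e^{c|\gamma|}\pi(\gamma\mid Y),\qquad M(c)=\{j:\pi_c(\gamma_j=1)>1/2\}.$$
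Then $\pi_0$ is the posterior and $M(0)$ is the median model. Under (1), $\pi_c$ is the posterior obtained when all prior odds are multiplied by $e^c$.

## 3 Properties of the sampler

Throughout this section the data are fixed, and probabilities refer to the perturbations.

**Theorem 1.** *Under S($\lambda$),*
$$\hat\gamma(-\zeta-\lambda)\ \preceq\ \pi_0\ \preceq\ \hat\gamma(\zeta+\lambda).$$
*In particular, for every $j$,*
$$\Pr\{\hat\gamma_j(-\zeta-\lambda)=1\}\le\pi(\gamma_j=1\mid Y)\le\Pr\{\hat\gamma_j(\zeta+\lambda)=1\}.$$

*Proof.* See Appendix A. □

Both bounds can be estimated from independent draws, so no convergence diagnostic is involved. The theorem applies equally to the posterior distribution of the model size, and to the probability that at least one member of a given set is included.

The next result goes in the opposite direction, and bounds a perturbed maximizer by two posteriors.

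**Theorem 2.** *Assume S($\lambda$). Let $0<\varepsilon<1$ and $d=\kappa+\log\{1+\log(p/\varepsilon)\}$. For every increasing event $A\subseteq\mathcal L$ and every $c$,*
$$\pi_{c-d-\lambda}(A)-\varepsilon\ \le\ \Pr\{\hat\gamma(\Lambda+c)\in A\}\ \le\ \pi_{c+d+\lambda}(A)+\varepsilon.\tag{4}$$
*Moreover, for every bounded interval $I$,*
$$\int_I\big|\Pr\{\hat\gamma(\Lambda+c)\in A\}-\pi_c(A)\big|\,dc\le2(d+\lambda)+\varepsilon|I|.\tag{5}$$

*Proof.* See Appendix B. □

When $\lambda=0$, (4) says that the error of the sampler on increasing events is at most $\varepsilon$ plus the effect of misjudging the prior odds by a factor $4.15\{1+\log(p/\varepsilon)\}$.

In high dimensions the prior odds are often taken to be $p^{-\vartheta}$. Under (1) and S(0), take $\varepsilon=1/p$ and $|I|=\log p$ in (5). The absolute error in any given inclusion probability, averaged over $\vartheta\in[0,1]$, is then at most
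$$\frac{2\kappa+2\log(1+2\log p)}{\log p}+\frac1p.$$
This tends to zero uniformly over hierarchies, data and variables.

**Theorem 3.** *Assume S($\lambda$). Let $0<\alpha<1$, $R\ge72\log(2p/\alpha)$ and*
$$c^*=2\lambda+\kappa+\log2+\log\{1+\log(12p)\}.$$
*Then $M(-c^*)\subseteq M(0)\subseteq M(c^*)$, and with probability at least $1-\alpha$*
$$M(-c^*)\subseteq\hat M\subseteq M(c^*).$$
*In particular, if $M(-c^*)=M(c^*)$, then $\hat M$ is the median model with probability at least $1-\alpha$.*

*Proof.* See Appendix B. □

So $\hat M$ can differ from the median model only in variables whose status depends on the choice of prior within this range.

**Remark 2.** The user need not know in advance that the median model is stable. Run the strategy with $\Lambda-c^*$ and with $\Lambda+c^*$, obtaining $\hat M^-$ and $\hat M^+$. By Theorem 3 applied to $\pi_{\mp c^*}$, with probability at least $1-2\alpha$,
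$$M(-2c^*)\subseteq\hat M^-\subseteq M(0)\subseteq\hat M^+\subseteq M(2c^*).$$
Agreement of the two outputs thus certifies the median model at that confidence level.

## 4 Examples

The first example shows that a very stable median model can be missed both by maximization and by stochastic search.

**Example 1.** Take one parent with $N$ children and a linear log posterior. Let the coefficient be $-\sqrt N$ for the parent and $-\frac14\log N$ for each child. Under $\pi_c$, the odds that the parent is included are
$$e^{c-\sqrt N}\big(1+e^cN^{-1/4}\big)^N.$$
These tend to infinity uniformly over $|c|\le\frac15\log N$. In the same range, each child has inclusion probability at most $N^{-1/20}$. For large $N$, therefore, $M(c)$ is the parent alone throughout this range, and Theorem 3 recovers it.

All the coefficients are negative, so the model with highest posterior probability is empty. A single-site Gibbs sampler on $\mathcal L$ leaves the empty model with probability at most $e^{-\sqrt N}$ per update.

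The second example shows that the power of $\log p$ in the factor $e^d$ cannot be lowered.

**Example 2.** Fix $k\ge2$ and let $p=kN$. Take $N$ blocks of $k$ variables, each variable being a parent of the others in its block. Let $D=0$, and let $F$ be $-a$ times the number of included blocks.

The sampler includes a block when its $k$ logistic variables sum to more than $a$. The logistic density is at least $e^{-x}/4$ for $x\ge0$, so this has probability at least
$$\frac{a^{k-1}e^{-a}}{4^k(k-1)!}.$$
Choose $a\sim\log p$ so that this quantity equals $2/N$. Then $\Pr\{\hat\gamma(\Lambda)\ne0\}\ge1-e^{-2}$, whereas
$$\pi_c(\gamma\ne0)\le Ne^{kc-a}=2\cdot4^k(k-1)!\,e^{kc}a^{1-k}.$$
For $\varepsilon\le1/2$, the upper bound in (4) therefore requires $e^d$ to be at least a constant, depending on $k$, times $(\log p)^{1-1/k}$.

## 5 Limits to extension

It is natural to ask whether Theorem 3 extends to anti-hierarchical constraints, or to prior (2) without the term in $\lambda$. Neither is possible unless NP = RP, even if the median model is assumed to be far more stable.

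**Theorem 4.** *Let $X=I$, $\sigma^2=1$, $\tau_{0j}=0$ and $w_j=1/2$. Consider either*

*(a) anti-hierarchical constraints, with the Bernoulli prior restricted to the admissible models; or*

*(b) hierarchical constraints with at most two parents per variable, with prior (2).*

*Suppose a randomized polynomial-time algorithm returns $M(0)$ with probability at least $2/3$ on every instance in which $M(c)$ is the same for all $|c|\le\frac12\log p$. Then NP = RP.*

*Proof.* See Appendix C. □

Priors (1) and (2) have the same support, and (2) is the easier one to simulate from. For finding a stable median model, Theorems 3 and 4 show that (1) is the tractable choice.

We do not know whether, under S(0), some other polynomial-time method can replace the logarithmic factor in the prior odds by a constant arbitrarily close to 1.

## References

A. Atamtürk and A. Gómez (2018). Strong formulations for quadratic optimization with M-matrices and indicator variables. *Mathematical Programming*, **170**, 141–176.

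M.M. Barbieri and J.O. Berger (2004). Optimal predictive model selection. *Annals of Statistics*, **32**, 870–897.

X. Chen, W. Feng, Y. Yin, and X. Zhang (2021). Rapid mixing of Glauber dynamics via spectral independence for all degrees. *Proceedings of FOCS*.

Y. Chen and R. Eldan (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. *Proceedings of FOCS*.

H. Chipman (1996). Bayesian variable selection with related predictors. *Canadian Journal of Statistics*, **24**, 17–36.

J. Djolonga and A. Krause (2015). Scalable variational inference in log-supermodular models. arXiv:1502.06531.

M. Dyer, L.A. Goldberg, C. Greenhill, and M. Jerrum (2004). The relative complexity of approximate counting problems. *Algorithmica*, **38**, 471–500.

J.D. Esary, F. Proschan, and D.W. Walkup (1967). Association of random variables, with applications. *Annals of Mathematical Statistics*, **38**, 1466–1474.

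A. Farcomeni (2010). Bayesian constrained variable selection. *Statistica Sinica*, **20**, 1043–1062.

C.M. Fortuin, P.W. Kasteleyn, and J. Ginibre (1971). Correlation inequalities on some partially ordered sets. *Communications in Mathematical Physics*, **22**, 89–103.

E.I. George and R.E. McCulloch (1993). Variable selection via Gibbs sampling. *Journal of the American Statistical Association*, **88**, 881–889.

E.I. George and R.E. McCulloch (1997). Approaches for Bayesian variable selection. *Statistica Sinica*, **7**, 339–373.

L.A. Goldberg, J. Lapinskas, and D. Richerby (2021). Faster exponential-time algorithms for approximately counting independent sets. arXiv:2005.05070.

T. Hazan and T. Jaakkola (2012). On the partition function and random maximum a-posteriori perturbations. *Proceedings of ICML*.

Z.J. Jurek and W. Vervaat (1983). An integral representation for selfdecomposable Banach space valued random variables. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, **62**, 247–262.

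J. Liu and Y. Yin (2026). Approximating #BIS in $\exp(\widetilde O(n^{1/3}))$ time. arXiv:2611.06657.

K. Mulmuley, U.V. Vazirani, and V.V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica*, **7**, 105–113.

G. Papandreou and A.L. Yuille (2011). Perturb-and-MAP random fields: using discrete optimization to learn and sample from energy models. *Proceedings of ICCV*.

J.-C. Picard (1976). Maximal closure of a graph and applications to combinatorial problems. *Management Science*, **22**, 1268–1272.

A. Schrijver (2000). A combinatorial algorithm minimizing submodular functions in strongly polynomial time. *Journal of Combinatorial Theory (Ser. B)*, **80**, 346–355.

T. Shpakova and F. Bach (2016). Parameter learning for log-supermodular distributions. arXiv:1608.05258.

## A Proof of Theorem 1

We use the FKG inequality (Fortuin *et al.*, 1971): under a log-supermodular law on a sublattice of $\{0,1\}^p$, any two increasing functions have nonnegative covariance. Log-supermodularity is preserved by linear tilts, by positive powers, and by conditioning on the inclusion of given variables.

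For $x\in\mathbb R^p$ let
$$\rho_x(\gamma)\propto\exp\{F(\gamma)+x\cdot\gamma\}.$$
A scalar subscript stands for a constant vector. We need two preparatory lemmas.

**Lemma 1.** *If $x\le x'$, then $\rho_x\preceq\rho_{x'}$. Under S($\lambda$), $\rho_{c-\lambda}\preceq\pi_c\preceq\rho_{c+\lambda}$ for every $c$.*

*Proof.* By FKG, reweighting a log-supermodular law by an increasing function makes it stochastically larger. Reweighting it by a decreasing function makes it smaller. The ratio $\rho_{x'}/\rho_x$ is increasing. The ratio $\pi_c/\rho_{c-\lambda}\propto e^{D(\gamma)+\lambda|\gamma|}$ is increasing, and $\pi_c/\rho_{c+\lambda}\propto e^{D(\gamma)-\lambda|\gamma|}$ is decreasing. □

**Lemma 2.** *Let $\mu$ be log-supermodular on $\mathcal L$, let $\gamma\sim\mu$, and put $m_j=\mu(\gamma_j=1)$. For every increasing $g$,*
$$\operatorname{Cov}\{g(\gamma),-\log\mu(\gamma)\}\le\sum_{j=1}^p\Big(1+\log\frac1{m_j}\Big)\operatorname{Cov}\{g(\gamma),\gamma_j\}.\tag{6}$$

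*Proof.* Each $m_j$ is positive, since the full model is admissible. We reveal the included variables at random times, as in the field dynamics of Chen *et al.* (2021) and the negative-fields localization of Chen and Eldan (2022).

*Step 1: a decomposition of $-\log\mu(\gamma)$.* Let $T_1,\dots,T_p$ be standard exponential variables, independent of each other and of $\gamma$. Put
$$S_t=\{j:\gamma_j=1,\ T_j\le t\},\qquad Z_t(S)=\sum_{\gamma'\in\mathcal L,\ \gamma'\supseteq S}\mu(\gamma')e^{-t|\gamma'|}.$$
For $S\subseteq\gamma$ we have
$$\Pr(S_t=S\mid\gamma)=(e^t-1)^{|S|}e^{-t|\gamma|}.\tag{7}$$
So the conditional law of $\gamma$ given $S_t=S$ is $\mu(\gamma)e^{-t|\gamma|}/Z_t(S)$ on $\{\gamma\supseteq S\}$. This law is log-supermodular, and its inclusion probabilities are
$$m_j(t,S)=Z_t(S\cup\{j\})/Z_t(S).$$
Enlarging $S$ amounts to conditioning on an increasing event. By FKG, $m_j(t,S)$ is therefore increasing in $S$.

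Let $Q_t=\mu(\gamma)e^{-t|\gamma|}/Z_t(S_t)$ be the conditional probability of the realized model. Then $Q_0=\mu(\gamma)$. Eventually $S_t=\gamma$, and so $Q_t\to1$.

Between jumps, $\log Q_t$ has derivative $\sum_j\{m_j(t,S_t)-\gamma_j\}$. If $\gamma_j=1$, then at time $T_j$ it jumps by
$$J_j=-\log m_j(T_j,S_{T_j}\setminus\{j\}).$$
Set $J_j=0$ if $\gamma_j=0$. Adding up the changes gives
$$-\log\mu(\gamma)=\sum_j\int_0^\infty\{m_j(t,S_t)-\gamma_j\}\,dt+\sum_jJ_j.\tag{8}$$
All terms are integrable. Indeed $0\le J_j\le pT_j-\log\mu(\gamma)$, and
$$E|m_j(t,S_t)-\gamma_j|=2E[\gamma_j\{1-m_j(t,S_t)\}]\le2e^{-t}.$$

*Step 2: the integrals.* Since $m_j(t,S_t)=E(\gamma_j\mid S_t)$, FKG gives
$$\operatorname{Cov}\{g,m_j(t,S_t)-\gamma_j\}=-E\operatorname{Cov}(g,\gamma_j\mid S_t)\le0.\tag{9}$$

*Step 3: the jumps.* Write $E_j$ for expectation given $\gamma_j=1$. For fixed $T_1,\dots,T_p$, the set $S_{T_j}\setminus\{j\}$ increases with $\gamma$. Hence $E(J_j\mid\gamma)$ is a decreasing function on the sublattice $\{\gamma_j=1\}$. FKG on that sublattice gives $E_j(gJ_j)\le E_j(g)E_j(J_j)$, and so
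$$\operatorname{Cov}(g,J_j)=m_j\{E_j(gJ_j)-E(g)E_j(J_j)\}\le\operatorname{Cov}(g,\gamma_j)\,E_j(J_j).\tag{10}$$

It remains to bound $E_j(J_j)$. For fixed $t$, the set $S_t\setminus\{j\}$ does not involve $T_j$. For $S\not\ni j$,
$$\Pr(S_t\setminus\{j\}=S\mid\gamma_j=1)=\frac{e^t}{m_j}(e^t-1)^{|S|}Z_t(S\cup\{j\}).$$
Therefore
$$E_j(e^{J_j}\mid T_j=t)\le\frac{e^t}{m_j}\sum_S(e^t-1)^{|S|}Z_t(S)=\frac{e^t}{m_j},$$
because by (7) the last sum is $\sum_S\Pr(S_t=S)=1$. Jensen's inequality now gives
$$E_j(J_j)\le E(T_j)+\log(1/m_j)=1+\log(1/m_j).$$
Since $\operatorname{Cov}(g,\gamma_j)\ge0$, combining this with (8), (9) and (10) proves (6). □

*Proof of Theorem 1.* We first show that $\rho_0\preceq\hat\gamma(\zeta)$ for every supermodular $F$. The idea is to lower the temperature continuously to zero while adding noise, at the rate that offsets the right side of (6).

*Step 1: the noise process.* We use the integral representation of a selfdecomposable law (Jurek and Vervaat, 1983), which we verify directly. Let $L_1,\dots,L_p$ be independent Lévy processes with generator
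$$\phi\mapsto2\phi'(x)+\int_0^\infty\{\phi(x+t)-\phi(x)-t\phi'(x)\}\,\nu(dt),\qquad\nu(dt)=\frac{e^t\,dt}{(e^t-1)^2}.$$
Here $\int t^2\nu(dt)<\infty$ and $\nu((v,\infty))=1/(e^v-1)$. Put
$$\zeta_j(s)=\int_0^se^{-r}\,dL_j(r).$$
This is $2(1-e^{-s})$ plus an $L^2$-bounded martingale, so it converges almost surely.

With the substitution $v=e^{-r}t$, the log characteristic function of the limit is
$$2iu+\int_0^\infty\frac{e^{iuv}-1-iuv}{v(e^v-1)}\,dv=i\kappa u+\log\Gamma(1-iu).$$
The equality is the classical integral formula for $\log\Gamma$. The standard Gumbel law has characteristic function $\Gamma(1-iu)$. Thus $\zeta(\infty)$ has the law of $\zeta$.

*Step 2: the interpolation.* Fix an increasing $g$, and let
$$\mu_{s,z}(\gamma)\propto\exp[e^s\{F(\gamma)+z\cdot\gamma\}],\qquad\varphi(s,z)=\mu_{s,z}(g).$$
Each $\mu_{s,z}$ is log-supermodular. In the next formulas, covariances and the probabilities $m_j$ are taken under $\mu=\mu_{s,z}$. Direct computation gives
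$$\partial_s\varphi=\operatorname{Cov}(g,\log\mu),\qquad e^{-s}\partial_{z_j}\varphi=\operatorname{Cov}(g,\gamma_j).$$

A jump of size $t$ in $L_j$ at time $s$ reweights $\mu$ by $e^{t\gamma_j}=1+(e^t-1)\gamma_j$. It therefore changes $\varphi$ by
$$\frac{e^t-1}{1+m_j(e^t-1)}\operatorname{Cov}(g,\gamma_j).$$
So the generator of $\zeta_j(s)$, applied to $\varphi$, equals $a(m_j)\operatorname{Cov}(g,\gamma_j)$, where
$$a(m)=2+\int_0^\infty\Big\{\frac{e^t-1}{1+m(e^t-1)}-t\Big\}\nu(dt).$$
Substituting $y=1/(e^t-1)$,
$$a(m)=2+\int_0^\infty\Big\{\frac1{m+y}-\log\Big(1+\frac1y\Big)\Big\}dy.$$
Over $(0,b)$ the two terms integrate to $\log(b/m)+o(1)$ and $\log b+1+o(1)$ as $b\to\infty$. Hence
$$a(m)=1+\log(1/m).$$

For $s$ in a bounded interval, $\varphi$ and its first two derivatives are bounded uniformly in $z$. Dynkin's formula therefore applies, and gives
$$\frac d{ds}E\varphi(s,\zeta(s))=E\Big[\operatorname{Cov}(g,\log\mu)+\sum_j\Big(1+\log\frac1{m_j}\Big)\operatorname{Cov}(g,\gamma_j)\Big].$$
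By Lemma 2, this is nonnegative.

*Step 3: the endpoints.* At $s=0$ we have $\varphi(0,0)=\rho_0(g)$. Almost surely $F(\gamma)+\zeta(\infty)\cdot\gamma$ has a unique maximizer, and $\mu_{s,\zeta(s)}$ converges to the point mass there. By bounded convergence, $\rho_0(g)\le Eg(\hat\gamma(\zeta))$.

The map $\gamma\mapsto1-\gamma$ reverses the hierarchy and the stochastic order, and it preserves supermodularity. Applying the result to $F(1-\gamma)$ gives the lower bound. Finally, replacing $F$ by $F+x\cdot\gamma$, we obtain
$$\hat\gamma(x-\zeta)\preceq\rho_x\preceq\hat\gamma(x+\zeta)\qquad\text{for all }x\in\mathbb R^p.\tag{11}$$
Take $x=-\lambda$ on the left and $x=\lambda$ on the right, and apply Lemma 1. □

## B Proofs of Theorems 2 and 3

**Lemma 3.** *Let $z_1,\dots,z_p$ be independent. If $Ee^{z_j}\le e^c$ for all $j$, then the mixture $E\rho_z$ satisfies $E\rho_z\preceq\rho_c$.*

*Proof.* Let $W(z)=\sum_\gamma e^{F(\gamma)+z\cdot\gamma}$, and let $g$ be increasing. Both $W(z)$ and, by Lemma 1, $\rho_z(g)$ are increasing in $z$. Increasing functions of independent variables have nonnegative covariance (Esary *et al.*, 1967). Hence
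$$E\rho_z(g)\le\frac{E\{W(z)\rho_z(g)\}}{EW(z)}=\rho_x(g),\qquad x_j=\log Ee^{z_j}.$$
Since $x_j\le c$ for all $j$, Lemma 1 completes the proof. □

*Proof of Theorem 2.* Write $\Lambda=G-G'$ with independent standard Gumbel coordinates. Let $B=\log(p/\varepsilon)$ and
$$z_j=c+\kappa+\min(G_j,B),\qquad\zeta=G'+\kappa.$$
We have $\Pr(e^{G_j}>u)=1-e^{-1/u}\le\min(1,1/u)$. This has two consequences. First,
$$Ee^{z_j}\le e^{c+\kappa}\int_0^{e^B}\min(1,1/u)\,du=e^{c+\kappa}(1+B)=e^{c+d}.$$
Second, $z-\zeta=\Lambda+c$ except with probability at most $pe^{-B}=\varepsilon$.

Apply (11) conditionally on $z$, and then Lemma 3:
$$\Pr\{\hat\gamma(z-\zeta)\in A\}\le E\rho_z(A)\le\rho_{c+d}(A).$$
The law of $\Lambda$ is symmetric, so the map $\gamma\mapsto1-\gamma$ gives the corresponding lower bound. Thus
$$\rho_{c-d}(A)-\varepsilon\le\Pr\{\hat\gamma(\Lambda+c)\in A\}\le\rho_{c+d}(A)+\varepsilon.\tag{12}$$
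Lemma 1 turns (12) into (4).

For (5), put $r=d+\lambda$. By (12) and Lemma 1, the integrand is at most $\rho_{c+r}(A)-\rho_{c-r}(A)+\varepsilon$. The function $c\mapsto\rho_c(A)$ is increasing with values in $[0,1]$. So the integral of $\rho_{c+r}(A)-\rho_{c-r}(A)$ over the real line is at most $2r$. □

*Proof of Theorem 3.* Since $c^*\ge2\lambda$, Lemma 1 gives $\pi_{-c^*}\preceq\pi_0\preceq\pi_{c^*}$. This proves the first claim.

Take $\varepsilon=1/12$, so that $c^*=2\lambda+d+\log2$. Under $\rho_c$, increasing $c$ by $\log 2$ at least doubles the inclusion odds of each variable $j$. Indeed, raising the other coordinates cannot lower these odds, and raising coordinate $j$ doubles them.

- If $j\in M(-c^*)$, Lemma 1 gives $\rho_{-d-\log2}(\gamma_j=1)>1/2$. Hence $\rho_{-d}(\gamma_j=1)>2/3$, and by (12), $\Pr\{\hat\gamma_j(\Lambda)=1\}>7/12$.
- If $j\notin M(c^*)$, Lemma 1 gives $\rho_{d+\log2}(\gamma_j=1)\le1/2$. Hence $\rho_d(\gamma_j=1)\le1/3$, and by (12), $\Pr\{\hat\gamma_j(\Lambda)=1\}\le5/12$.

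By Hoeffding's inequality, all $p$ empirical frequencies are within $1/12$ of their means, except with probability at most $2pe^{-R/72}\le\alpha$. On that event $M(-c^*)\subseteq\hat M\subseteq M(c^*)$. □

## C Proofs of Proposition 1 and Theorem 4

*Proof of Proposition 1.* We use the known link between M-matrices and supermodularity; compare Atamtürk and Gómez (2018). Assume $\tau_{0k}>0$, since the case of zeros follows by passing to the limit.

Let $\tau_k(\gamma)$ be the prior scale of column $k$ in model $\gamma$, and put
$$A_\gamma=X'X+\operatorname{diag}\{\tau_k(\gamma)^{-2}\},\qquad u(\gamma)=Y'XA_\gamma^{-1}X'Y.$$
Up to a constant, the log marginal likelihood is
$$-\sum_k\log\tau_k(\gamma)-\tfrac12\log\det A_\gamma+\Psi(u(\gamma)).$$
Here $\Psi(u)=u/(2\sigma^2)$ for known variance, and $\Psi(u)=-(a+n/2)\log(2b+Y'Y-u)$ under an $IG(a,b)$ prior. The first sum is linear in $\gamma$.

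Write $A_\gamma=A_0-\Delta_\gamma$. The matrix $\Delta_\gamma$ is diagonal, and each diagonal entry is a positive multiple of some $\gamma_j$. The matrix $A_0$ is positive definite with nonpositive off-diagonal entries, so $A_0^{-1}$ has nonnegative entries. Since $A_\gamma$ is positive definite, $A_0^{-1}\Delta_\gamma$ has spectral radius below 1. Therefore
$$A_\gamma^{-1}=\sum_{r\ge0}(A_0^{-1}\Delta_\gamma)^rA_0^{-1},\qquad-\log\frac{\det A_\gamma}{\det A_0}=\sum_{r\ge1}\frac1r\operatorname{tr}\{(A_0^{-1}\Delta_\gamma)^r\}.$$

As $X'Y\ge0$, both $u(\gamma)$ and the last series are nonnegative combinations of monomials in $\gamma$. Up to a constant so is $\Psi(u(\gamma))$, because the nonconstant Taylor coefficients of $\Psi$ are nonnegative and $0\le u(\gamma)\le Y'Y$. Monomials are supermodular, so the log marginal likelihood is supermodular.

The logarithm of prior (1) is linear. In (2), the additional terms from variables with at most one parent are constant or linear, and we put them in $F$. The remaining terms form $D$. In passing from $\gamma$ to $\gamma'\ge\gamma$, the indicator $e_j$ changes only if some parent of $j$ is added. This gives the stated value of $\lambda$. □

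*Proof of Theorem 4.* Take a graph on $q$ vertices, with $q$ large. Give vertex $v$ the weight $a_v=2q^2+r_v$, where the $r_v$ are independent and uniform on $\{1,\dots,2q\}$. Every heaviest independent set has maximum cardinality. By the isolation lemma (Mulmuley *et al.*, 1987), with probability at least $1/2$ there is a unique heaviest independent set $V^*$. Assume that this is so.

Put $H=3q^2$ and create one variable for each vertex.

- In case (a), make each edge an anti-hierarchical constraint.
- In case (b), give each edge $N=\lceil H(1+\sum_va_v)/\log(4/3)\rceil$ further variables, whose parents are its two endpoints.

In both cases $p$ is polynomial in $q$, so $1+\frac12\log p\le q$. Take $\tau_{1j}^2=p^2-1$. The Bayes factor of variable $j$ is then
$$p^{-1}\exp\{(1-p^{-2})Y_j^2/2\}.$$
For a vertex $v$, choose a rational $Y_v$ such that the log Bayes factor is within 1 of $Ha_v$. For the children in case (b), take $Y_j=0$.

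Fix $|c|\le\frac12\log p$, and consider the marginal weight under $\pi_c$ of a vertex set $V$. In case (b), summing over a child contributes the factor $(1+e^c/p)/2\le3/4$ if both its parents are in $V$, and the factor 1 otherwise.

If $V\ne V^*$ is independent, its log weight relative to $V^*$ is at most $-H+q^2=-2q^2$. If $V$ contains an edge, its weight is zero in case (a). In case (b) its relative log weight is at most
$$H\sum_va_v+q^2-N\log(4/3)\le-2q^2.$$
Since $2^qe^{-2q^2}<1$, the vertex set $V^*$ has probability above $1/2$. No child has both parents in $V^*$, so $M(c)=V^*$ for all such $c$.

The assumed algorithm thus finds a maximum independent set with probability at least $1/3$. The independence and the size of its output can be checked in polynomial time, so NP = RP. □
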